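# Isotropic gaussian fields with identical pair correlations of minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the density and the pair correlation function of the minima of an isotropic gaussian field in $d\ge2$ dimensions determine its covariance, up to normalization. They do among covariances that are $o(r^{2-d})$ and whose derivatives satisfy an integrability condition at infinity. In general they do not. We find all the tails that the covariance can have when the minima are exactly uncorrelated beyond a finite distance. Each type of tail is realized by a field, with $C^8$ covariance, whose minima have the same pair correlation at every distance as those of a field of finite range. In two dimensions no tail is possible. In three dimensions one of the tails is logarithmic, with a single allowed amplitude.

## 1. Introduction

A random field is often observed only through its extrema. Cold atoms settle at the extrema of an optical potential, and massive halos are modelled as peaks of the primordial density [1, 2]. In such cases one measures the pair correlation of a point pattern and hopes to infer the covariance of the field behind it.

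The forward problem has been studied in detail. Klein and Agam [1] derived the long and short range asymptotics of critical point correlations. Rigorous short range results followed [3–5], and the long range expansion has been carried to third order [6]. Chevallier, Coeurjolly and Waagepetersen [7] gave the correlation function at every distance, with a view to fitting parametric models. Inverse problems are classical for nonlinear functions of gaussian processes [8] and in crystallography [9], but we know of no solution of the inverse problem for minima.

Our starting point is the observation in [1] that the long range correlation of minima has two terms. One is proportional to $\nabla^4G$, where $G$ is the covariance, and the other to the squared Hessian of $G$. For logarithmic $G$ they have the same order. We ask whether they can cancel exactly, with all corrections included, so that the long range correlations of a field leave no trace in the pair correlation of its minima.

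Throughout, $d\ge2$ and $\phi$ is a centred gaussian field with stationary increments:
$$\langle[\phi(\mathbf r)-\phi(0)]^2\rangle=2[G(0)-G(r)],\qquad G(r)=G(0)-\int(1-\cos\mathbf k\cdot\mathbf r)\,d\mu(\mathbf k).$$
Here $\mu\neq0$ is a rotation invariant positive measure on $\mathbb R^d\setminus\{0\}$ with $\int(k^2+k^6)\,d\mu<\infty$. As in [1], $G$ may be unbounded. We ignore additive constants in $G$. If $G$ is bounded we set $G(\infty)=0$, and $G$ is then a stationary covariance. The field has *finite range* if $G(r)=0$ for large $r$. We write $g_{2n}=\int k_1^{2n}d\mu$.

Let $\langle\rho\rangle$ be the density of minima and $\mathcal C(r)$, $r>0$, their pair correlation function. Borrowing a term from crystallography, we call two fields *homometric* if they have the same $\langle\rho\rangle$ and the same $\mathcal C(r)$ for all $r>0$. Scaling $\phi$ does not move its minima, so we always give the two fields the same $g_2$. Since $\langle\rho\rangle$ is a dimensional constant times $(g_4/g_2)^{d/2}$, they then have the same $g_4$.

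Let $f$ be the square of the mean value of $\nabla^2\phi$ at a minimum, divided by $\langle(\nabla^2\phi)^2\rangle$. It depends only on $d$. Put
$$\lambda=\frac{6f}{d(d+2)}\,\frac{g_2^2}{g_4}.$$
Our main result is the following.

**Theorem 1.** *(a) Suppose that $\mathcal C(r)=\langle\rho\rangle^2$ for all large $r$. Then either the field has finite range, or $G$ has one of the following tails as $r\to\infty$, where $c>0$:*
$$G(r)\sim\begin{cases}c\,r^{2-d}& d\ge3,\\ -\tfrac23\lambda\log r& d=3,\\ -\lambda\log\log r& d=4,\\ c\,r^{4-d}& d\ge5.\end{cases}\tag{1}$$

*(b) For each line of (1) and each dimension allowed in it, some field with a tail of that form is homometric to a field of finite range. Both covariances can be taken smooth away from the origin, with $g_8<\infty$.*

Two uniqueness statements complement it. Let $T_j$ be the tensor of $j$-th derivatives of $G$ at $(r,0,\dots,0)$, and let $T=(T_2,T_3,T_4)$.

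**Theorem 2.** *Let $G_1,G_2$ be bounded and homometric, and let both satisfy $\int^\infty r|T|\,dr<\infty$. If $G_1-G_2=o(r^{2-d})$, which is automatic for $d=2$, then $G_1=G_2$.*

**Theorem 3.** *Homometric fields with finite $g_8$ and equal $g_6$ have the same covariance. In particular, homometric fields with finite $g_8$ have the same covariance if the pair correlation functions of all their critical points, counted without sign, also agree.*

By the first line of (1), the decay rate in Theorem 2 is sharp for every $d\geq3$.

In Sec. 2 we read the Kac–Rice formula as a differential equation for $G$ and prove Theorems 2 and 3. Theorem 1 is proved in Sec. 3, and Sec. 4 discusses the scope of the results. The proofs of the technical lemmas are in two appendices.

## 2. A differential equation for $G(r)$

### 2.1. General formalism

Let $B$ be the covariance matrix of the gradients and Hessians of $\phi$ at two points a distance $r$ apart on the first axis. Its diagonal blocks depend only on $g_2$ and $g_4$. Its other entries are, up to sign, components of $T$. These are mixtures of Fourier transforms of smooth densities on spheres, so $T\to0$ as $r\to\infty$.

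The matrix $B$ is positive definite. Indeed, a null vector gives polynomials $P_1,P_2$ of degree at most two, vanishing at $0$, with $P_1+P_2e^{irk_1}=0$ on a sphere $k=k_0$. Restrict this identity to the great circles through the first axis. Since $e^{irk_0\cos\theta}$ is not a ratio of trigonometric polynomials, both $P_i$ vanish on the sphere. They then have three zeros on every line through $0$, and so vanish identically.

Let $n_B$ be the centred normal density with covariance $B$. Let $\det_+H$ equal $\det H$ if $H$ is positive definite, and zero otherwise. This function is locally Lipschitz. The Kac–Rice formula [7, 10] is
$$\mathcal C(r)=\int\det\nolimits_+H\,\det\nolimits_+H'\;n_B(0,H,0,H')\,dH\,dH'=:F(r,G',G'',G''',G'''').\tag{2}$$
For fixed $g_2,g_4$, the function $F$ is smooth wherever $B>0$.

We use Plackett's identity [11]. The derivative of $n_B$ with respect to an off-diagonal covariance $B_{ij}$ is $\partial_i\partial_jn_B$, and with respect to $B_{ii}$ it is $\frac12\partial_i^2n_B$. The derivative $G''''$ enters $B$ only through $\langle H_{11}H'_{11}\rangle$. Integration by parts therefore gives
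$$\frac{\partial F}{\partial G''''}=\int\frac{\partial\det_+H}{\partial H_{11}}\,\frac{\partial\det_+H'}{\partial H'_{11}}\;n_B(0,H,0,H')\,dH\,dH'>0.\tag{3}$$
Thus prescribing $\mathcal C$ gives a nonsingular equation of third order for $G'$ on $r>0$.

**Lemma 1.** *If $G_1,G_2$ are homometric and $w=G_2-G_1$ is constant on an interval, then $w$ is constant.*

*Proof.* Integrate the differential of $F$ along the segment from $G_1$ to $G_2$. The result is $\sum_{i=1}^4c_i(r)w^{(i)}=0$, with continuous $c_i$ and $c_4>0$. Apply uniqueness for linear equations. ∎

### 2.2. Long range asymptotics

The integral (2) is a smooth function of $T$ near $T=0$, and
$$\frac{\mathcal C}{\langle\rho\rangle^2}=1+\alpha\nabla^4G+\beta|T_2|^2+O\big(|T|(|T_3|+|T_4|)+|T_2|^3\big).\tag{4}$$
This is the expansion of [1]. We derive the constants, since our numerical factors differ from those printed there.

If $T_3=T_4=0$, the left side equals $\det(I-T_2^2/g_2^2)^{-1/2}$. Hence $\beta=1/(2g_2^2)$.

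By Plackett's identity only $T_4$ contributes at first order. By isotropy it contributes $\alpha\nabla^4G$, with
$$\sqrt\alpha=\frac{\langle\partial\det_+H/\partial H_{11}\rangle}{\langle\det_+H\rangle}=\frac{\langle \operatorname{Tr}H\,\det_+H\rangle}{\langle(\operatorname{Tr}H)^2\rangle\langle\det_+H\rangle}>0 .$$
The second equality is gaussian integration by parts. Since $\langle(\operatorname{Tr}H)^2\rangle=d(d+2)g_4/3$, we have $\alpha/\beta=\lambda$.

Set $\tau=\log r$, denote $d/d\tau$ by $D$ or by a dot, and put
$$a=-rG'/\lambda,\qquad z=(a,\dot a,\ddot a).$$
Then $r^4\nabla^4G=-\lambda P(D)a$ and $r^4|T_2|^2=\lambda^2Q$, where
$$P(D)=(D-2)(D+d-4)(D+d-2),\qquad Q=(a-\dot a)^2+(d-1)a^2 .$$
Each $r^jT_j$ is linear in $(z,\dddot a)$, so (4) becomes
$$\frac{r^4}{\beta\lambda^2}\Big(\frac{\mathcal C}{\langle\rho\rangle^2}-1\Big)=-P(D)a+Q+r^{-1}\mathcal R(r^{-1},z,\dddot a).\tag{5}$$
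The function $\mathcal R$ is smooth up to $r^{-1}=0$ and vanishes to second order at $(z,\dddot a)=0$.

For $z$ in a bounded set and $r$ large, (3) and the implicit function theorem show that $\mathcal C=\langle\rho\rangle^2$ is equivalent to
$$P(D)a=\mathcal N(r^{-1},z),\qquad \mathcal N=Q+O(|z|^2/r),\tag{6}$$
with $\mathcal N$ smooth. The boundedness of $z$ is automatic, as we show in Appendix A.

**Lemma 2.** *If $\mathcal C=\langle\rho\rangle^2$ for large $r$, then $z$ is bounded as $r\to\infty$, and $\int^\infty Q\,e^{(d-4)\tau}d\tau<\infty$.*

A simple root $s$ of $P$ has eigenvector $\mathbf e_s=(1,s,s^2)$. The corresponding coordinate of $z$ and its evolution are
$$z_s=\frac1{P'(s)}\frac{P(D)}{D-s}\,a,\qquad \dot z_s=sz_s+\frac{P(D)a}{P'(s)}.\tag{7}$$

We shall use the theorem of Perron, Hartman and Wintner [12, Ch. X, §11]. Suppose that $P(D)a=E(\tau)\cdot z$, where $E$ is continuous and either tends to zero or is integrable. Then, for a nonzero solution, $\tau^{-1}\log|z|$ tends to a root $s$ of $P$, and the components of $z$ belonging to the other roots are $o(|z|)$.

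If $z\to0$, then $s\le0$, and all such roots are simple. By (7) we then have
$$z\sim z_s\mathbf e_s,\qquad \dot z_s/z_s=s+O(|E|).\tag{8}$$

*Proof of Theorem 2.* Form $a$ and $z$ from $w=G_2-G_1$, and let $m=|T[G_1]|+|T[G_2]|$. Integrating the differential of $\mathcal C$ along the segment from $G_1$ to $G_2$ gives $\alpha\nabla^4w=O(m)\cdot T[w]$. As $m\to0$, this can be solved for $\dddot a$. It becomes $P(D)a=E\cdot z$ with $E=O(r^2m)$, which is integrable in $\tau$ by hypothesis.

We claim that $z\to0$. Otherwise $|z(\tau_n)|\ge c>0$ along a sequence $\tau_n\to\infty$, and a subsequence of $a(\tau_n+\cdot)/|z(\tau_n)|$ converges to a nonzero solution of $P(D)a=0$. Since $w\to0$, the limit has zero integral over every interval, which is impossible.

If $z\not\equiv0$, then (8) gives $a\sim ce^{s\tau}$ with $c\neq0$, so $s<0$. Hence $w\sim c'r^s$ with $c'\ne0$ and $s\ge2-d$, contrary to the hypothesis. So $w$ vanishes for large $r$, and Lemma 1 applies. ∎

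### 2.3. Short range asymptotics

Assume $g_8<\infty$. Put the two points at $(\pm t,0,\dots,0)$, with $t=r/2$. As in [1], we pass to half sums and half differences of the values at these points, marked by $e$ and $o$. With subscripts denoting derivatives and $i,j\ge2$, define
$$Y=(\nabla\phi^e,\nabla\phi^o/t),\qquad M_{ij}=\phi^e_{ij},$$
$$v=\phi^o_{11}/t,\qquad q_j=\phi^o_{1j}/t,\qquad N_{ij}=\phi^o_{ij}/t,$$
$$u=(\phi_{11}^e-\phi_1^o/t)/t^2,\qquad p_j=(\phi^e_{1j}-\phi^o_j/t)/t^2 .$$
Their covariance matrix $\Sigma[G]$ is linear in $G$.

As $t\to0$ these variables converge in mean square to nonzero multiples of distinct derivatives of $\phi$. The order of the derivative is four for $u,p$ and between one and three for the others. A nonzero polynomial of degree at most four cannot vanish at $0$ and on two spheres centred there. Hence $\Sigma[G]$ is still positive definite at $t=0$, unless $\mu$ is carried by one sphere.

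On $Y=0$, multiply the two Hessians on both sides by $\operatorname{diag}(\pm1/t,1,\dots,1)$ and substitute $v=t\nu$. Then (2) becomes
$$\mathcal C=r^{-d}t^5\,\Phi(t,\Sigma),\qquad \Phi=\int\prod_\pm\det\nolimits_+\begin{pmatrix}u\pm\nu&(q\pm tp)^{\mathsf T}\\ q\pm tp&M\pm tN\end{pmatrix}n_\Sigma\Big|_{Y=0,\,v=t\nu},\tag{9}$$
where the integral is over $u,\nu,q,p,M,N$.

**Lemma 3.** *On $\Sigma>0$, the function $\Phi(0,\Sigma)$ is smooth, does not depend on the entries involving $p$ or $N$, and has $\partial\Phi/\partial\Sigma_{uu}>0$. Moreover, $\Phi(t,\Sigma)-\Phi(0,\Sigma)$ and all its derivatives under $t\partial_t$ and $\partial_\Sigma$ are $O(t)$, locally uniformly in $\Sigma$.*

Consider a perturbation $w=r^8W$ of $G$, with $W,\dots,D^4W$ bounded near $0$. A direct calculation gives
$$t^4\langle u^2\rangle=\tfrac12(g_4+G'''')-2G'''/r+2(g_2+G'')/r^2.$$
The perturbation therefore changes $\Sigma_{uu}$ by
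$$\xi=L(D)W,\qquad L(D)=8(D+8)(D+7)(D+5)(D+2).\tag{10}$$
Put $Z=(W,DW,D^2W,D^3W)$. By homogeneity, the entry of $\Sigma[w]$ for variables of orders $n,n'$ is $r^{8-n-n'}$ times a fixed linear form in $(Z,\xi)$. By Lemma 3, only $\xi$ affects $\Phi$ in the limit $r\to0$.

*Proof of Theorem 3.* The measure $\mu$ is carried by one sphere exactly when $(\int k^4d\mu)^2=\int k^2d\mu\int k^6d\mu$. If this holds for one field, it holds for both, with the same radius and mass. We may therefore exclude this case.

The difference $w=G_2-G_1$, normalized by $w(0)=0$, has the form $r^8W$ above. Integrating the differential of $\Phi$ along the segment from $G_1$ to $G_2$ gives
$$(c+o(1))\,\xi=o(1)\,|Z|\qquad(r\to0),$$
with $c>0$. The roots of $L$ are negative and $Z$ is bounded as $\tau\to-\infty$, so $\sup_{(0,r]}|Z|\le C\sup_{(0,r]}|\xi|$. Thus $w$ vanishes near $0$, and Lemma 1 applies.

For the last assertion, the unsigned correlation function is asymptotic at the origin to $c\,(g_6-g_4^2/g_2)\,r^{2-d}$, with $c>0$ depending only on $d,g_2,g_4$ [1, 4]. It therefore determines $g_6$. ∎

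On a bounded interval, however, the equation does not fix $g_6$. This free parameter is the source of our examples.

**Lemma 4.** *Let $G$ be smooth as a function of $r\in[0,\infty)$, with $g_8<\infty$ and $\mu$ not carried by one sphere. Fix $R>0$. For all small $\delta>0$ there is a function $w$, smooth on $(0,R]$, such that $G+w$ and $G$ give the same value of $F$ there. It satisfies*
$$w=\delta r^6+c_\delta r^8+\omega,\qquad c_\delta=O(\delta),\qquad D^i\omega=O(\delta r^9)\ \text{ for every } i\geq0,\tag{11}$$
*and $|(w',w'',w''')(R)|\asymp\delta$.*

Lemmas 3 and 4 are proved in Appendix A.

## 3. Application in two, three and higher dimensions

In Secs. 3.1 and 3.2 we assume $\mathcal C=\langle\rho\rangle^2$ for large $r$ and prove Theorem 1(a). By Lemma 2, $z$ is a bounded solution of (6). If it vanishes for large $r$, the field has finite range, so we suppose that it does not.

### 3.1. Dimensions other than three

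Here $\int^\infty Q\,d\tau<\infty$. For $d\ge4$ this follows from Lemma 2. For $d=2$ it follows by integrating (6), since $P(0)=0$. As $z$ and $\dot z$ are bounded, $z\to0$.

Now consider, in any dimension, a nonzero solution of (6) with $z\to0$. We may apply (8) with $E=O(|z|)$.

If $s<0$, then $E$ is integrable and $G\sim cr^s$ with $c\ne0$. Either $s=2-d$ and $d\ge3$, or $s=4-d$ and $d\ge5$. These tails are not integrable, whereas positive definiteness requires $\int Ge^{-\epsilon r^2}d\mathbf r\ge0$ for all $\epsilon>0$. Hence $c>0$.

If $s=0$, then $d=2$ or $d=4$. Equation (7) gives $\dot z_0=(d+o(1))z_0^2/P'(0)$, so $a\sim-P'(0)/(\tau d)$.

- For $d=4$ this is $a\sim1/\tau$, and $G\sim-\lambda\log\log r$.
- For $d=2$ it is $a\sim-2/\tau$. Then $G\to+\infty$, which contradicts $G\le G(0)$.

In particular, by Lemma 1, a planar field of finite range is determined by $\langle\rho\rangle$ and $\mathcal C$ among all the fields considered here.

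### 3.2. Three dimensions

We first show that $\liminf\dot a\ge-1/\sqrt6$. Any limit of translates of $a$ is a solution of $P(D)a=Q$ on the whole line, with $z$ bounded. This equation can be written
$$(2-D)(a-\ddot a-\sqrt2a^2)=\big(\dot a+(\sqrt2-1)a\big)^2 .$$
Boundedness gives $\ddot a\le a-\sqrt2a^2$. In particular $a-\ddot a\geq0$, so $a\ge0$.

It follows that $\frac12\dot a^2-\frac12a^2+\frac{\sqrt2}3a^3$ is nondecreasing on any maximal interval where $\dot a<0$. At the right end of the interval, finite or not, $\dot a=0$ and $\ddot a\ge0$. There $a\le1/\sqrt2$, and the expression is nonpositive. Throughout the interval, then,
$$\dot a^2\le a^2-\tfrac{2\sqrt2}3a^3\le\tfrac16,$$
which proves the claim.

Write $x=\dot a$ and $m=2a-3a^2$, and define
$$V_0=\tfrac12\ddot a^2-3x\ddot a+\tfrac52x^2-\tfrac13x^3+mx+ax^2-3a^2+3a^3 .$$
The equation $P(D)a=Q$ reads $\dddot a=-m+2\ddot a+x(1-2a+x)$. Along its solutions,
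$$\dot V_0=-\ddot a^2-x^2(1+2x).$$
On bounded sets we also have $D(m\ddot a)\le-\frac12m^2+C(\ddot a^2+x^2)$.

Fix a bounded set on which $x\ge-9/20$, and put $V=V_0+\kappa m\ddot a$ with $\kappa>0$ small. On that set, solutions of the exact equation (6) satisfy
$$\dot V\le-c(\ddot a^2+x^2+m^2)+C|z|^2/r .\tag{12}$$

Since $1/\sqrt6<9/20$, this applies to our solution for large $r$. Thus $\ddot a^2+x^2+m^2$ is integrable, and $z$ tends to $0$ or to $(\frac23,0,0)$. The first case was treated in Sec. 3.1. The second gives $G\sim-\frac23\lambda\log r$. This proves Theorem 1(a). ∎

The amplitude is explicit. The normalized Laplacian at a minimum is distributed with the weight found in [2], namely the function in [6, Eq. (15)] times $e^{-x^2/2}$. The mass of this weight is $(29-6\sqrt6)/(10\sqrt5)$, and its first moment is $\frac53\sqrt{5/(2\pi)}$. Hence $f=31250/[9\pi(29-6\sqrt6)^2]$, as in [1], and
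$$\tfrac23\lambda=\frac{25000}{27\pi(29-6\sqrt6)^2}\,\frac{g_2^2}{g_4}\approx1.44\,\frac{g_2^2}{g_4}.\tag{13}$$

### 3.3. Homometric pairs

Fix $d\ge3$, values of $g_2$ and $g_4$, and $s\in\{2-d,4-d\}$. The choice $s=2-d$ corresponds to the first line of (1), and $s=4-d$ to the other three. We will connect the solution of Lemma 4 to a solution at infinity by adjusting $G_1$ in an annulus. The next two lemmas are proved in Appendix B.

**Lemma 5.** *Given $\eta>0$, let $R$ be large and then $\epsilon>0$ small. Equation (6) has a bounded solution on $r\ge3R$ that has the tail corresponding to $s$ and satisfies*
$$|\epsilon^{-1}z(3R)-\mathbf e_s|<\eta,\qquad \mathcal N\asymp|z|^2.$$
*If $s<0$, it also satisfies $z=O(\epsilon r^s)$. The bounds are uniform in $\epsilon$.*

Linearizing $P(D)a-Q$ at $a=b$ gives the equation
$$P(D)y=2(b-\dot b)(y-\dot y)+2(d-1)by .\tag{14}$$

**Lemma 6.** *Let $I=[0,\log3]$ and let $\mathbf e,\mathbf e'\in\mathbb R^3$ be nonzero. There is an affine family $b_\theta$, $\theta\in\mathbb R^3$, of smooth functions supported in the interior of $I$ with the following property. If $y$ solves (14) with $b=b_\theta$ and $(y,\dot y,\ddot y)(0)=\mathbf e$, then $\theta\mapsto(y,\dot y,\ddot y)(\log3)$ is a local diffeomorphism at $0$, with value $\mathbf e'$.*

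*Proof of Theorem 1(b).* Apply Lemma 6 with $\mathbf e'=\mathbf e_s$ and each unit vector $\mathbf e$, restricting $\theta$ to a small closed ball. By compactness of the sphere and stability of the degree, we obtain finitely many families and a number $\eta>0$ with the following property. For every unit vector $\mathbf e$, one of the families is such that every continuous map uniformly $\eta$-close to its endpoint map covers the $\eta$-ball about $\mathbf e_s$.

Extend each $b_\theta$ by zero and put $\gamma_\theta(r)=\lambda\int_{\log r}^\infty b_\theta\,d\tau$. This is smooth, constant for $r\le1$ and zero for $r\ge3$.

Let $K$ be the Matérn covariance $e^{-r}(r^4+10r^3+45r^2+105r+105)$ multiplied by $\chi*\chi$, where $\chi$ is a smooth radial bump supported in $r\le1/4$. Then $K$ is smooth in $r\ge0$ and supported in $r\le1/2$, and $\hat K\asymp(1+k)^{-d-9}$. Choose $\Lambda$ so that $\Lambda\hat K\ge|\hat\gamma_\theta|$ for all members of our families. Define
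$$G_1(r)=c_1K(c_2r)+\Lambda K(r/R)+\gamma_\theta(r/R).$$
Here $c_1,c_2$ are chosen to give the prescribed $g_2,g_4$. They tend to positive limits as $R\to\infty$.

The function $G_1$ is a covariance of finite range, and $\hat G_1\ge c(1+k)^{-d-9}$ uniformly in $\theta$. On $r\le R$, changing $\theta$ or the family changes $G_1$ only by a constant. For large $R$, its function $a$ on $R\le r\le3R$ is $b_\theta(\tau-\log R)$.

We seek $w$ such that $G_2=G_1+w$ gives the same value of $F$ as $G_1$ at every $r>0$. By (5), the linearization of this equation on the annulus is (14), with coefficients changed by $O(1/R)$. Fix $R$ so large that Lemma 5 applies and the transfer matrices change by less than $\eta/2$.

On $(0,R]$ take $w$ from Lemma 4. Form $z$ from $w$ and let $\epsilon=|z(R)|\asymp\delta$. Select the family belonging to the unit vector $z(R)/\epsilon$, and continue $w$ across the annulus by the exact equation. For small $\delta$, the map $\theta\mapsto z(3R)/\epsilon$ is $\eta$-close to the endpoint map of (14). We can therefore choose $\theta$ so that $z(3R)$ is exactly the initial value of the solution in Lemma 5. Continue $w$ by that solution.

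The resulting $w$ is smooth for $r>0$ and has the required tail. It satisfies (11) on $(0,3R]$, so it leaves $g_2$ and $g_4$ unchanged. In Appendix B we prove that $G_2$ is a covariance with $g_8<\infty$ when $\delta$ is small. By (2), $G_1$ and $G_2$ are then homometric. ∎

## 4. Discussion

The list (1) reflects the balance between the two terms found by Klein and Agam. The tails $r^{2-d}$ and $r^{4-d}$ are annihilated by $\nabla^4$. For the second of them, the quadratic term is negligible above four dimensions and marginal in four. In three dimensions it drives the solution to the fixed point $a=2(d-2)(4-d)/d$ of $P(D)a=Q$. A logarithmic covariance requires $a>0$, and the only integer dimension where this holds is three. The cancellation then forces the amplitude (13).

The unsigned correlation function alone does not determine the covariance either, because it is even in $T$. If $\gamma$ is a small smooth radial bump supported outside the support of $K$, then $K+\gamma$ and $K-\gamma$ are covariances with the same unsigned correlations. By Theorem 3, the two correlation functions studied in [1], together with the density, do determine the covariance among fields with $g_8<\infty$.

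Our homometric pairs are specially tuned, and we make no claim about their higher correlation functions. Their covariances are $C^8$ at the origin, and we do not know whether $C^\infty$ pairs exist. Theorem 2 covers the squared exponential covariance and the Matérn covariances with finite $g_6$. It does not cover the random wave model in two or three dimensions, whose oscillations decay too slowly.

## Appendix A. Proofs for Sec. 2

### Long range: proof of Lemma 2

Let $\ell=\nabla^2G$. For radial functions,
$$|T_3|\le C(|\ell'|+|T_2|/r),\qquad |T_4|\le C(|\nabla^4G|+|\ell'|/r+|T_2|/r^2).$$
By (4), $\nabla^4G=O(|T|^2)$. Since $T\to0$, we obtain $|T_3|+|T_4|\le C|\ell'|+o(1)|T_2|$. Using (4) again, for large $r$,
$$\nabla^2\ell\le-c|T_2|^2+C_0\ell'^2 .$$
The Cole–Hopf transform $U=(1-e^{-C_0\ell})/C_0$ satisfies $U=(1+o(1))\ell\to0$ and
$$\nabla^2U\le-c|T_2|^2\le-c'U^2 .\tag{A.1}$$
Thus $J=r^{d-1}U'$ is eventually nonincreasing.

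Suppose that $J$ becomes negative. Since $U\to0$, we must have $d\ge3$ and $\ell\ge cr^{2-d}$. Integration gives $G'\ge cr^{3-d}$ for large $r$. As $G\le G(0)$, it follows that $d\ge5$, that $G$ is bounded, and that $G\le-cr^{4-d}$ for large $r$. A negative nonintegrable tail contradicts positive definiteness, as in Sec. 3.1.

Hence $J\ge0$ and $U\le0$ for large $r$, and
$$J(r)\ge c\int_{\log r}^\infty Q\,e^{(d-4)\tau}d\tau .\tag{A.2}$$
This proves the integrability.

The Keller–Osserman bound [13] states that a nonnegative function with $\nabla^2h\ge ch^2$ in a ball of radius $R$ is at most $CR^{-2}$ at the centre. Applied to $-U$, it gives $U=O(r^{-2})$. Since $U'$ is nonnegative and nonincreasing, $U'(r)\le2|U(r/2)|/r=O(r^{-3})$.

Now (A.2) gives $\int_\tau^{\tau+1}Q=O(1)$. Also
$$r^2\ell=-\lambda(D+d-2)a,\qquad r^3\ell'=-\lambda(D-2)(D+d-2)a\tag{A.3}$$
are both bounded. The first of these, together with the bound on $\int_\tau^{\tau+1} Q$, bounds $a$ and $\dot a$. The second then bounds $\ddot a$. ∎

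### Short range: proof of Lemma 3

At $t=0$ the variables $p,N$ integrate out of (9). Integration over $\nu$ then gives
$$\Phi(0,\Sigma)=\tfrac43\int_{M>0}(\det M)^2\,(u-q^{\mathsf T}M^{-1}q)_+^3\;\tilde n\;du\,dq\,dM .$$
Here $\tilde n$ is the marginal density of $(Y,v,u,q,M)$, evaluated at $Y=0$, $v=0$. By Plackett's identity, differentiating in $\Sigma_{uu}$ replaces $\frac43(\cdot)_+^3$ by $4(\cdot)_+$. The derivative is therefore positive.

Now replace $n_\Sigma|_{Y=0}$ in (9) by any Schwartz function $h$. The integral is Lipschitz in $t\in[0,1]$, because $|\nu|\le u$ on its support and $\det_+$ has a polynomially bounded gradient.

For $t>0$, rescale $(p,N)$ by $t$, differentiate, and scale back. This shows that $t\partial_t$ acts on the integral by
$$h\mapsto v\,\partial_vh-\operatorname{div}_{p,N}\big((p,N)h\big).$$
The integral of this new function vanishes at $t=0$. Indeed, there $v=0$ and the determinants do not depend on $(p,N)$. Derivatives in $\Sigma$ only replace $h$ by other Schwartz functions. All the estimates follow. ∎

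### Short range: proof of Lemma 4

Put $w=\delta r^6+r^8W$. The matrix $\Sigma[G]$ is smooth in $r\ge0$. The matrix $\Sigma[r^6]$ is polynomial in $r$, because the variables of Sec. 2.3 are divided differences and $|\mathbf r|^6$ is a polynomial. We must solve
$$\Phi\big(t,\Sigma[G]+\delta\Sigma[r^6]+\Sigma[r^8W]\big)=\Phi(t,\Sigma[G]).$$

At $r=0$ the left side is independent of $Z$ and has positive derivative in $\xi$. By Lemma 3 and the implicit function theorem, the equation near $(r,\delta,Z,\xi)=0$ is
$$L(D)W=\xi_0(\delta)+\Xi(r,\delta,Z),\qquad \xi_0(0)=0,\quad\Xi(r,0,0)=0 .$$
Here $\xi_0$ is smooth, while $\Xi$ and all its derivatives under $r\partial_r$, $\partial_\delta$ and $\partial_Z$ are $O(r)$.

Write $W=\xi_0(\delta)/L(0)+\tilde W$, and invert $L(D)$ by integrating from $\tau=-\infty$. For small $r_0$ this gives a contraction in the norm $\sup_{r\le r_0}r^{-1}\sum_{i\le3}|D^i\tilde W|$. Its fixed point has norm $O(\delta)$. Differentiating the equation gives $D^i\tilde W=O(\delta r)$ for all $i$. This is (11) on $(0,r_0]$. After decreasing $r_0$, it also gives $w'(r_0)\asymp\delta$.

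On $[r_0,R]$ the equation is smooth and nonsingular by (3), and $w=0$ solves it. Its flow is a local diffeomorphism fixing $0$, which gives the remaining assertions. ∎

## Appendix B. Details of the construction in Sec. 3.3

### The tails: proof of Lemma 5

We use Ważewski's retraction method [12, Ch. X].

*The case $s\le0$.* Let $z_>$ and $z_<$ collect the coordinates (7) belonging to roots larger and smaller than $s$. For a small fixed $\eta_0$, consider the cone
$$0<z_s\le\epsilon,\qquad |z_>|\le\eta_0z_s,\qquad |z_<|\le\eta_0z_s .$$
In it $\mathcal N\asymp z_s^2$ for large $r$. By (7), $z_s$ decreases and stays positive while the solution remains in the cone. For $s=0$ this uses $d=4$ and $P'(0)<0$.

For small $\epsilon$, the flow enters through the face $|z_<|=\eta_0z_s$ and leaves transversally through $|z_>|=\eta_0z_s$. Suppose that every solution starting in the disc $\{z_s=\epsilon,\ z_<=0\}$ left the cone. The exit value of $z_>/z_s$ would then give a retraction of the disc onto its boundary, which is impossible.

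So some solution stays in the cone. By (7) it tends to zero, and it is $O(\epsilon r^s)$ when $s<0$. The only eigendirection in the cone is $\mathbf e_s$, so the calculation in Sec. 3.1 gives its tail.

*The case $d=3$, $s=1$.* We use the notation of Sec. 3.2. On the strip $a\ge0$, $-9/20\le x\le1$, the function $V_0$ tends to infinity with $|z|$. Choose $A$ large and then $\kappa$ small, so that (12) holds on the part of the strip where $a,|\ddot a|\le A$, and $V>0$ on its faces $a=A$ and $|\ddot a|=A$. Let
$$\Omega=\{0<a<A,\ \ -9/20<x<1,\ \ |\ddot a|<A,\ \ V<0\}.$$
The inequality $V<0$ implies $|\ddot a|\le C(|a|+|x|)$. Hence $\mathcal N\asymp|z|^2$ in $\Omega$ for large $r$.

We determine how a solution can leave $\Omega$.

- Since $V(\frac23,0,0)<0$, (12) gives $\dot V<0$ at all nonzero points with $V=0$, for large $r$. The point $z=0$ cannot be reached, by uniqueness. So no solution leaves through $V=0$.
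- If $a=x=0$, then $V\ge0$. So an exit through $a=0$ has $x<0$ and is transversal.
- If $\ddot a=0$, the minimum of $V$ over $a\ge0$ is attained at $a=0$ or $a=(2+x)/3$. The values there are $\frac52x^2-\frac13x^3$ and $\frac{17}6x^2-\frac29x^3-\frac49$. Both are positive at $x=-9/20$ and at $x=1$. So exits through these two faces have $\ddot a\neq0$ and are transversal.

The initial data that leave through $x=1$, and those that leave through $a=0$ or $x=-9/20$, therefore form disjoint open sets.

Consider the segment of initial data $\epsilon(\mathbf e_1+\zeta\mathbf e_2)$, $|\zeta|\le\eta_0$. It lies in $\Omega$ for small $\eta_0$ and $\epsilon$, because the quadratic part of $V$ equals $-1+2\kappa$ at $\mathbf e_1$.

For $\zeta=-\eta_0$, the solution of the linear equation becomes negative in finite time. For small $\epsilon$ the exact solution thus leaves through $a=0$.

For $\zeta=\eta_0$ we have $\ddot a>a$ and $x>0$ initially. These inequalities persist, because $D(\ddot a-a)=2(\ddot a-a)+\mathcal N$. This solution leaves through $x=1$.

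By connectedness, some solution starting on the segment stays in $\Omega$. By (12) it tends to $0$ or to $(\frac23,0,0)$. Near $0$ the function $V$ is decreasing along it, and $V<0=V(0)$, so the limit is not $0$. ∎

### The annulus: proof of Lemma 6

We use a standard device of control theory: prescribe the trajectory and solve for the control. With $y=e^\tau\psi$ and $b=e^\tau\sigma$, equation (14) becomes
$$\dot\psi\,\dot\sigma+(d-1)\psi\sigma=j,\qquad j=\tfrac12e^{-\tau}P(D+1)\psi .\tag{B.1}$$

Call an interval a *plateau* if $\psi$ is a nonzero constant on it. Near each end of $I$, let $\psi$ be the solution with $\sigma=0$ and the prescribed data. It is analytic, so either it gives a plateau or we can stop it at a point where $\dot\psi\ne0$.

In the second case, continue $\psi$ strictly monotonically, through zero if necessary, until it reaches a plateau with $|\psi|$ increasing on the approach. Join the two plateaux strictly monotonically, inserting a third of the opposite sign if they have the same sign. We can do this so that $\psi$ is smooth and $\dot\psi\neq0$ inside the connecting intervals. Then $|\psi|$ increases as any plateau is approached from either side.

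On each plateau put $\sigma=j/((d-1)\psi)$. On each connecting interval solve (B.1) for $\sigma$. If the interval adjoins a nonconstant end piece, start from $\sigma=0$ there. Otherwise take any solution.

Near a plateau, $\zeta=\sigma-j/((d-1)\psi)$ satisfies
$$\dot\zeta=-(d-1)(\psi/\dot\psi)\,\zeta+O(1).$$
The first term damps $\zeta$ as we move toward the plateau. Integrating the resulting inequality for $|\zeta|$ gives $\int|\zeta\psi/\dot\psi|\,d\tau<\infty$. Hence $\dot\zeta$ is integrable. Since $\int d\tau/|\dot\psi|=\infty$, the limit of $\zeta$ is zero.

Thus $\sigma$ belongs to $W^{1,1}$, vanishes near the ends of $I$, and steers $\mathbf e$ to $\mathbf e'$.

The endpoint map is continuously differentiable in $\sigma\in W^{1,1}$. A variation of $\sigma$ inside a plateau adds an arbitrary forcing term there to the third order equation for the variation of $\psi$. So three smooth variations can be chosen whose images span $\mathbb R^3$. Approximate $\sigma$ in $W^{1,1}$ by a smooth function supported in the interior of $I$. The inverse function theorem lets us correct the endpoint with these three variations, and they provide the required family. ∎

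### Positivity of the spectrum

Let $w$ be the function constructed in Sec. 3.3, and put $h=\nabla^4w$. Constants may depend on $R$, but not on $\epsilon\asymp\delta$ or on $\theta$. For $r\geq3R$,
$$h=-\lambda r^{-4}\mathcal N<0 .$$
Along the solution, $D^i\mathcal N=O(|z|^2)=O(\mathcal N)$ for every $i$. We first show that $\int_{r>3R}|h|=O(\epsilon)$, and that $\hat h\ge0$ for $k\le k_0$, with $k_0>0$ independent of $\epsilon$.

*The case $s=4-d$.* By (A.3) and (7), for $r\ge3R$,
$$\int_{|\mathbf r'|<r}h\,d\mathbf r'=2(d-2)\lambda\,|S^{d-1}|\,r^{d-4}z_s .$$
This is of order $\epsilon$ at $r=3R$, is decreasing, and has a nonnegative limit. So $\int h\ge0$ and $\int_{r>3R}|h|=O(\epsilon)$.

For fixed $R_1>3R$, the mass of $h$ in $3R<r<R_1$ is $O_{R_1}(\epsilon^2)$. Therefore, for small $\epsilon$,
$$\int h+\int_{r>R_1}|h|\ge c\epsilon,$$
with $c$ independent of $R_1$. For $k\le1/R_1$ and $r\ge R_1$, the spherical mean of $1-\cos\mathbf k\cdot\mathbf r$ is at least $ck^2R_1^2$. Hence
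$$\hat h(k)=\int h-\int(1-\cos\mathbf k\cdot\mathbf r)\,h\ \ge\ c\epsilon k^2R_1^2-C\epsilon k^2 ,$$
where the last term comes from $r<3R$. Fix $R_1$ large and take $k_0=1/R_1$.

*The case $s=2-d$.* For $r\geq3R$ we have $h=O(\epsilon^2r^{-2d})$. By (A.3), both $\nabla^2w$ and its flux vanish at infinity. Two integrations then give $\nabla^2w=O(\epsilon^2r^{2-2d})$, which is integrable for $d\ge3$. Moreover,
$$-\int_{r<3R}\nabla^2w=\lambda|S^{d-1}|(3R)^{d-2}a(3R)\ge c\epsilon .$$
Thus $\hat h/k^2=-\widehat{\nabla^2w}\ge c\epsilon-C\epsilon k^2-C\epsilon^2$, which is positive for small $k$ and $\epsilon$.

*Conclusion in both cases.* By (11), $h$ is near the origin a polynomial of size $O(\epsilon)$ plus a remainder whose $i$-th derivatives are $O(\epsilon r^{5-i})$. Away from the origin, every derivative of $h$ has $L^1$ norm $O(\epsilon)$. A dyadic decomposition gives
$$|\hat h(k)|\le C\epsilon(1+k)^{-d-5}.$$
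For small $\epsilon$, therefore, $|\hat h|/k^4\le\hat G_1$ on $k\ge k_0$. The measure
$$d\mu_2=(2\pi)^{-d}\big(\hat G_1+\hat h/k^4\big)\,d\mathbf k$$
is thus positive. It satisfies $\int(k^2+k^8)\,d\mu_2<\infty$, where convergence at $k=0$ uses $d\ge3$.

The covariance defined by $\mu_2$ differs from $G_1+w$ by a radial biharmonic function on $\mathbb R^d$ that is $o(r^2)$. Such a function is constant, so $G_1+w$ is a covariance. ∎
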